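# Uniform recurrence in Markovian queueing networks: the fluid criterion is exact for two stations but not for three

Claude

*Autonomous unpublished manuscript*

This paper studies the recurrence condition underlying the average cost theory of Federgruen, Hordijk and Tijms, for multiclass queueing networks with Poisson arrivals, exponential services and preemptive non-idling control. The condition asks that the mean return time to some finite set be bounded over all stationary policies. For two stations we show that it is equivalent to stability of the fluid model, and also to positive recurrence under the static priority policies alone, the critical case included. For these networks this proves a tightness conjecture of Federgruen, Hordijk and Tijms and answers a question of Gamarnik and Hasenbein. For three stations we show that the equivalence with fluid stability is false. Moreover, for any $\varepsilon>0$ we construct a network, with many stations and specially chosen service rates, which satisfies the condition at every load below one although its fluid model is not stable at any load above $\varepsilon$.

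*Keywords:* Markov decision processes, multiclass queueing networks, recurrence conditions, global stability, fluid models, average costs.

## 1. Introduction

We consider a network of single-server stations visited by jobs of classes $k=1,\dots,d$. Class $k$ is served at station $\sigma(k)$. Independently of each other, the following things happen:

(i) jobs of class $k$ arrive from outside in a Poisson stream of rate $\alpha_k\ge0$;

(ii) a service of class $k$ takes an exponential time of rate $\mu_k>0$, after which the job joins class $l$ with probability $R_{kl}$ and leaves with the remaining probability.

The following assumption is in force throughout.

**Assumption 1.** $R^n\to0$, and the solution $\lambda$ of $\lambda=\alpha+R^{\mathsf T}\lambda$ is strictly positive.

The *load* of the network is $\max_j\sum_{\sigma(k)=j}\lambda_k/\mu_k$. The state is the vector $x\in I=\mathbb Z_+^d$ of class contents. We write $|x|=\sum_kx_k$, and $1_k$ for the $k$th unit vector. An action $a$ selects one nonempty class at every nonempty station, so preemption is allowed and idling is not. The generator under $a$ is

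$$L_aV(x)=\sum_k\alpha_k[V(x+1_k)-V(x)]+\sum_{k\in a}\mu_k\Big[\sum_lR_{kl}V(x-1_k+1_l)+\Big(1-\sum_lR_{kl}\Big)V(x-1_k)-V(x)\Big].\tag{1}$$

Uniformizing the process $X(t)$ at rate $\Lambda=\sum_k(\alpha_k+\mu_k)$ gives a denumerable decision model with states $X_0,X_1,\dots$. Let $F$ be the set of deterministic stationary policies, and let $P(f)$ be the transition matrix of $f\in F$. A *static priority policy* serves at each station the first nonempty class in a fixed order. For $K\subset I$ put $N(K)=\inf\{n\ge1:X_n\in K\}$. Our subject is the condition that, for some finite $K$,

$$\sup_{f\in F}E_f\{N(K)\mid X_0=x\}<\infty\quad\text{for all }x\in I.\tag{2}$$

This is condition (9) of Federgruen, Hordijk and Tijms [9]. For a one-step cost $c(x,a)$, their Assumptions 1–4 reduce in our model to three requirements:

- no $P(f)$ has two disjoint closed sets;
- for some finite $K$, the function $y^*(x)=\sup_fE_f\{\sum_{n<N(K)}(1+|c(X_n,f(X_n))|)\mid X_0=x\}$ is finite;
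- $E_f\{y^*(X_n);N(K)>n\mid X_0=x\}\to0$ for all $f$ and $x$.

They proved that the average cost optimality equation then has a solution whose minimizing stationary policies are strongly average cost optimal. They also conjectured that (2) makes the stationary distributions of the matrices $P(f)$ tight.

For arbitrary decision models the conjecture fails, as a simplified form of the example of Fisher and Ross [10] shows. Take states $0$, $n$ and $n'$ for $n\ge1$, and let $0$ lead to $1$. In state $n$ one may either move to $n'$, or move to $n+1$ or $0$ with equal probabilities. State $n'$ leads to $0$ with probability $2^{-n}$ and otherwise to itself. Then (2) holds with $K=\{0\}$, but a policy that first uses the former action at $n$ gives $n'$ a stationary probability above $2/5$. The question remains for queueing models, which are among the applications that motivated [9].

For networks the standard way to verify (2) is through the fluid model. A *fluid solution* is a Lipschitz function $q:[0,\infty)\to\mathbb R_+^d$ such that, for some measurable $u(t)\ge0$ and almost all $t$,

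$$\dot q_k=\alpha_k+\sum_lR_{lk}\mu_lu_l-\mu_ku_k,\qquad\sum_{\sigma(k)=j}u_k\le1,\tag{3}$$

with equality in the last relation whenever station $j$ holds fluid. The fluid model is *stable* if there is a $T$ such that every solution with $|q(0)|\le1$ vanishes from time $T$ on. Elsewhere this is called global stability.

Rybko and Stolyar [13] showed that a load below one does not ensure positive recurrence under every policy. Stability of the fluid model does, cf. [4, 5, 7]. For two stations, fluid stability was characterized by Bertsimas, Gamarnik and Tsitsiklis [1] and, for deterministic routes, by the virtual station and push start conditions of Dai and Vande Vate [8]. The virtual station conditions are known to be necessary for the stochastic network, cf. [12], while the push start conditions are more delicate, cf. [6]. For one fixed discipline, Bramson [3] found a stable network whose fluid model is not stable.

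Gamarnik and Hasenbein [11] proved, for two stations and a general class of distributions, that a fluid solution growing out of the empty state yields a transient policy. They asked whether fluid stability is equivalent to positive recurrence under all non-idling policies. They noted that this was open even for two stations because of the critical case [11, Section 5].

We settle this question for Markovian networks. With two stations the answer is yes, and the conjecture of [9] follows for these networks (Theorem 2). With three stations the answer is no (Theorem 4). With many stations the failure extends well beyond the boundary of the fluid stability region: the critical arrival rates of the network and of its fluid model can differ by an arbitrarily large factor (Theorem 5). In our examples the theory of [9] applies to every cost of polynomial growth.

Section 2 collects some facts about Liapunov functions, and Section 3 treats two stations. Section 4 contains the main estimate, which concerns a ring of queues. In Section 5 we build the examples from this ring.

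## 2. Analysis of a Liapunov condition

We write $C$ for finite constants whose value may change. Call a function $Y\ge0$ on $I$ *tame* if for every integer $p\ge1$ there are a constant $C$ and a function $V\ge0$ of polynomial growth such that

$$L_aV(x)\le C-Y(x)^p\quad\text{for all }x\text{ and }a.\tag{4}$$

Sums and positive multiples of tame functions are tame, and so is any nonnegative function below a tame one. We call the network *uniformly stable* if $|x|$ is tame.

Let $\ell_k\le d$ be the least number of services after which a job of class $k$ can leave. In any state $x\ne0$ and under any action, the next transition lowers $\sum_k\ell_kx_k$ with probability at least some fixed $\eta>0$. Hence, under any policy,

$$\Pr\{0\text{ is reached within }d|x|\text{ steps}\mid X_0=x\}\ge\eta^{d|x|}.\tag{5}$$

**Theorem 1.** *Suppose that the network is uniformly stable. Then:*

(a) *condition (2) holds with $K=\{0\}$;*

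(b) *each $P(f)$ has a unique stationary distribution $\pi_f$, and $\sup_f\sum_x|x|^p\pi_f(x)<\infty$ for all $p\ge1$, so the $\pi_f$ are tight;*

(c) *Assumptions 1–4 of [9] hold for every cost of polynomial growth.*

**Proof.** Fix $p$. By (4) with exponent $p+1$, there are a function $V\ge0$ of polynomial growth and a finite set $K'$ such that
$$L_aV(x)\le-(1+|x|)^p+C\,1_{K'}(x).$$
By (5), the expected number of visits to $K'$ before $N(\{0\})$ is bounded uniformly in the policy and the initial state. Summing the drift inequality gives

$$\sup_fE_f\Big\{\sum_{n<N(\{0\})}(1+|X_n|)^p\,\Big|\,X_0=x\Big\}\le\Lambda V(x)+C.\tag{6}$$

This proves (a). Part (b) follows from (6) at $x=0$ and the cycle formula for $\pi_f$.

For (c), note that (5) excludes two disjoint closed sets. By (6), the function $y^*$ for $K=\{0\}$ has polynomial growth. Applying (6) with a larger $p$ shows that $\sum_nE_f\{y^*(X_n);N(\{0\})>n\}$ converges, so its terms tend to zero. ∎

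**Lemma 1.** *Let $f\in F$, and let $G$ be a Lipschitz function on $I$. Suppose that $L_{f(x)}G(x)\ge0$ for all $x$, with strict inequality at $x=0$. Then $P(f)$ has no stationary distribution, and (2) fails.*

**Proof.** If $P(f)$ had a stationary distribution, state $0$ would be positive recurrent by (5). Starting from $0$, the time $N=N(\{0\})$ would have finite mean. Since $G(X_n)$ has bounded increments, optional stopping would give
$$0=E_fG(X_N)-G(0)=\Lambda^{-1}E_f\sum_{n<N}L_{f(X_n)}G(X_n)>0,$$
which is impossible. A chain with finite mean return times to a finite set has a stationary distribution, so (2) fails. ∎

**Lemma 2.** *Let $Y$ be tame, and let $W$ be a linear function with nonnegative coefficients. Suppose that for some $\delta>0$ we have $L_aW(x)\le-\delta$ for all $a$ whenever $W(x)>Y(x)$. Then $W$ is tame.*

**Proof.** The jumps of $W$ and their rates are bounded. Hence $L_aW\le C$ and
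$$L_aW^{p+1}\le(p+1)W^pL_aW+C(1+W)^{p-1}.$$
Treating the cases $W>Y$ and $W\le Y$ separately, we get
$$L_aW^{p+1}\le-\delta W^p+C_1(1+Y^p)$$
for some constant $C_1$. If $V$ satisfies (4) for $Y$, then $(W^{p+1}+C_1V)/\delta$ satisfies (4) for $W$. ∎

We shall also use networks with *switchable inputs*. Here an action may in addition switch off any of the arrival streams, which deletes the corresponding terms from (1). The set $F$ and the notion of tameness then refer to this larger set of actions.

**Lemma 3.** *Consider a network with or without switchable inputs. Let $\delta|x|\le G(x)\le|x|$ for some $\delta>0$. Suppose that there is a $T>0$ such that, for every integer $p\ge1$ and some $n_0=n_0(p)$,*

$$E_f\{G(X(Tn))^p\mid X(0)=x\}\le n^p-\tfrac12n^{p-1/2}\quad\text{whenever }f\in F,\ n=G(x)>n_0.\tag{7}$$

*Then $|x|$ is tame.*

**Proof.** Fix $p$, and use (7) with exponent $p+2$ and $n_0\ge1$. Let $\tau_K$ be the entrance time of the finite set $K=\{G\le n_0\}$.

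Divide time into successive blocks, giving length $Tn$ to a block that starts with $G=n$. Only arrivals increase $|X|$. So for $n>n_0$ the expected integral of $|X|^p$ over the block is at most $Cn^{p+1}$. By (7) this is at most $2C$ times the expected decrease of $G^{p+2}$ over the block. Summing until a block ends in $K$, we find
$$V(x):=\sup_fE_f\Big\{\int_0^{\tau_K}|X(t)|^p\,dt\,\Big|\,X(0)=x\Big\}\le C|x|^{p+2}.$$

In a denumerable positive dynamic program with finite action sets, the supremum over stationary policies satisfies the optimality equation [9, Lemma 2]. Applied to the uniformized model stopped on $K$, this gives $L_aV(x)\le-|x|^p$ for all $x\notin K$ and all $a$. Since $K$ is finite, (4) follows. ∎

The next lemma is the known fluid criterion [4, 5, 7], in a form that is uniform in the policy.

**Lemma 4.** *If the fluid model is stable, then the network is uniformly stable.*

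**Proof.** Take any sequence of policies, and of initial states with $n=|x|\to\infty$. Construct the processes from common Poisson streams. By the strong law of large numbers, the paths $X(nt)/n$ are almost surely relatively compact, and their limit points are fluid solutions with $|q(0)|=1$, cf. [4, 5]. Hence $|X(Tn)|/n\to0$.

The variable $|X(Tn)|$ is at most $n$ plus the number of arrivals, so the convergence also holds in every $L^p$. As the sequence was arbitrary, (7) holds with $G(x)=|x|$. ∎

## 3. Networks with two stations

In this section the stations are $1$ and $2$, and $j'$ denotes the station other than $j$. For $\beta\in\mathbb R_+^2$, define vectors $g^1,g^2\in\mathbb R^d$ by requiring, for each class $k$ and $j=\sigma(k)$,

$$g^{j'}_k=(Rg^{j'})_k,\qquad g^j_k=\max\{(Rg^{j'})_k,\ \beta_j/\mu_k+(Rg^j)_k\}.\tag{8}$$

Suppose that two pairs of vectors differ coordinatewise by at most a vector $z$. Then the corresponding right sides of (8) differ by at most $Rz$. Since $R^n\to0$, the system is a contraction in a weighted maximum norm. It therefore has a unique solution, which is nonnegative and continuous in $\beta$. Put

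$$\Phi_j(\beta)=\alpha\cdot g^j,\qquad\rho^*=\inf_{\beta_1,\beta_2>0}\ \max_{j}\frac{\Phi_j(\beta)}{\beta_j},\qquad G(x)=\max\{g^1\cdot x,\ g^2\cdot x\}.\tag{9}$$

Maxima of two linear functions were used as Liapunov functions in [2, 8]. The point of the choice (8) is that, when $G$ cannot be made to decrease, it can be made a submartingale for the stochastic network itself. No fluid approximation enters that step, which is why the critical case is covered.

**Theorem 2.** *For a Markovian network with two stations the following are equivalent:*

(a) $\rho^*<1$;

(b) *the fluid model is stable;*

(c) *the network is uniformly stable;*

(d) *condition (2) holds;*

(e) *$P(f)$ has a stationary distribution for every static priority policy $f$.*

*In particular, (2) implies that the stationary distributions of the matrices $P(f)$, $f\in F$, are tight.*

**Proof.** By (8), every class $k$ at station $j$ satisfies

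$$g^j_k\ge g^{j'}_k,\qquad\mu_k\big(g^j_k-(Rg^j)_k\big)\ge\beta_j,\qquad g^{j'}_k-(Rg^{j'})_k=0.\tag{10}$$

Call $k$ *urgent* if the first inequality is strict. For an urgent class the second inequality is an equality.

(a)⇒(b). Choose $\beta>0$ and $\delta>0$ with $\Phi_j(\beta)\le\beta_j-\delta$ for $j=1,2$. Since $g^{\sigma(k)}_k>0$ for all $k$, the function $G$ lies between two positive multiples of $|x|$.

For every $x\neq0$ in $\mathbb R^d_+$ there is a nonempty station $j$ with $G(x)=g^j\cdot x$. This is clear if both stations are nonempty. If only one is, it follows from the first relation in (10).

Now let $q$ be a fluid solution. Consider a time at which $q\ne0$, (3) holds and $G(q)$ is differentiable, and choose $j$ as above. The function $G(q)-g^j\cdot q$ has a minimum at this time, so
$$\frac d{dt}G(q)=g^j\cdot\dot q=\Phi_j(\beta)-\sum_ku_k\mu_k\big(g^j_k-(Rg^j)_k\big)\le\Phi_j(\beta)-\beta_j\le-\delta.$$
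This proves (b).

The implications (b)⇒(c)⇒(d) are Lemma 4 and Theorem 1, and (d)⇒(e) is standard.

(e)⇒(a). Suppose that $\rho^*\ge1$. The sets
$$\{s\in[0,1]:\Phi_1(s,1-s)\ge s\},\qquad\{s\in[0,1]:\Phi_2(s,1-s)\ge1-s\}$$
are closed and cover $[0,1]$. The first contains $0$ and the second contains $1$, so they intersect. We can thus fix $\beta\ne0$ with $\Phi_j(\beta)\ge\beta_j$ for both $j$.

Let $f$ be a static priority policy that puts the urgent classes first. We verify the hypothesis of Lemma 1.

First let $g^j\cdot x>g^{j'}\cdot x$. By (10), the classes at station $j'$ make no positive contribution to $(g^j-g^{j'})\cdot x$. Hence an urgent class at station $j$ is nonempty, and $f$ serves such a class. The linear function with coefficients $g^j$ lies below $G$ and agrees with it at $x$. By (10), service at station $j'$ contributes nothing to its drift. Therefore
$$L_{f(x)}G(x)\ge\Phi_j(\beta)-\beta_j\ge0.$$

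Next let $g^1\cdot x=g^2\cdot x$, which includes $x=0$. Then $G(x')-G(x)\ge g^j\cdot(x'-x)$ for all $x'$ and for both $j$. We may therefore choose $j$ separately for each term of (1). For a class in service, choose the station at which it is *not* served. By (10), its term is then nonnegative. The arrival terms add up to at least $\max_j\Phi_j(\beta)>0$. Hence $L_{f(x)}G(x)>0$.

By Lemma 1, $P(f)$ has no stationary distribution, so (e) fails. The last assertion follows from (d)⇒(c) and Theorem 1(b). ∎

## 4. Analysis of a ring of queues

Fix $m\ge2$. The *ring* has stations $i\in\mathbb Z/m\mathbb Z$ and one further station, the *relay*. There are $m$ routes, each with a switchable Poisson input of rate $1$.

- A job on route $i$ is first served in class $e_i$ at station $i$, at rate $6$.
- If $i=0$, it is next served in class $r$ at the relay, at rate $2$.
- It is finally served in class $b_i$ at station $i+1$, at rate $2$.

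For $m=2$ this is a Rybko–Stolyar network [13] with one station inserted. We use the names of the classes also for their contents. Put $r_0=r$, put $r_i=0$ for $i\ne0$, and define

$$y_i=e_i+r_i+b_i,\qquad H_i=e_i+y_{i-1},\qquad G=\max_iH_i.\tag{11}$$

Then $|x|/m\le G(x)\le|x|$.

The idea of this section is as follows. In the fluid model a wave of size $n$ can circle the ring forever. Class $b_{i-1}$ occupies station $i$ for a time $n$ while $e_i$ accumulates, and the accumulated jobs then occupy station $i+1$. We shall see that this is the only way to keep $G$ from falling. However, the relay feeds $b_0$ at exactly its service rate, so in the stochastic network $b_0$ runs short. This costs an amount of order $\sqrt n$ per revolution. Over a time $Tn$ the losses are of order $T\sqrt n$, whereas the fluctuations that a policy can exploit are only of order $\sqrt{Tn}$.

We construct the process from independent Poisson clocks running in real time:

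- $A_i$, of rate $1$, for the input of route $i$;
- $S_i$, of rate $6$, for $e_i$;
- $B_i$, of rate $2$, for $b_i$;
- $D$, of rate $2$, for $r$.

A point of a clock takes effect if, just before it, the input is switched on or the class is in service. Write $A_i(J)$ for the number of points of $A_i$ in an interval $J$, and similarly for the other clocks. Put
$$Z_i(J)=A_{i-1}(J)+A_i(J)-B_{i-1}(J),\qquad M(J)=B_0(J)-D(J).$$
Each of these has mean zero and variance $4|J|$.

Let $T>m+2$ and $n$ be positive integers. For $0\le\tau<mn$ and $l\in\mathbb Z$, define
$$J_l(\tau)=(\tau+ln,\ \tau+(l+1)n]\cap(0,Tn].$$
Let $\mathcal L$ be the set of integers $l\equiv1\pmod m$ with $1\le l\le T-m-2$. For $l\in\mathcal L$, the interval $J_l(\tau)$ has length $n$ and lies in $[n,(T-1)n]$. Reading the index of $Z$ modulo $m$, put

$$U(\tau)=\sum_{l\in\mathbb Z}Z_l(J_l(\tau)),\qquad Q(\tau)=\sum_{l\in\mathcal L}M(J_l(\tau))^+,\qquad\Xi=\sup_\tau U(\tau)-\inf_\tau Q(\tau).\tag{12}$$

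The variable $\Xi$ depends on the clocks only. Constants implied by $O(\cdot)$ may depend on $m$, $T$ and fixed exponents. They never depend on $n$, the policy or the initial state.

**Lemma 5.** *One can choose $T$ such that $E\,\Xi\le-3\sqrt n$ for all large $n$. Also $E\,\Xi^2=O(n)$.*

**Proof.** Fix $h\in\{0,\dots,m-1\}$ and let $\tau$ run through $[hn,(h+1)n)$. With all intervals intersected with $(0,Tn]$, we have
$$U(\tau)=U(hn)+\sum_lZ_l\big(((h+l+1)n,\ \tau+(l+1)n]\big)-\sum_lZ_l\big(((h+l)n,\ \tau+ln]\big).$$
Within each sum, different terms use disjoint stretches of time. So each sum, as a function of $\tau$, has independent centred increments and variance at most $4Tn$. The variable $U(hn)$ has mean zero and variance $4Tn$. Doob's inequality, summed over $h$, gives

$$\big\|\sup_\tau|U(\tau)|\big\|_2\le10m\sqrt{Tn}.\tag{13}$$

Next divide $[0,mn)$ into $1024m$ intervals of length $n/1024$. Let $\Theta$ be one of them, with left endpoint $\tau_0$. For $l\in\mathcal L$ put
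$$\zeta_l=\inf_{\tau\in\Theta}M(J_l(\tau))^+.$$
These variables are independent, because distinct elements of $\mathcal L$ differ by at least $2$. They also satisfy $E\zeta_l^2\le4n$.

By the central limit theorem, $EM(J_l(\tau_0))^+/\sqrt n\to\sqrt{2/\pi}>3/4$. By Doob's inequality, the largest change caused by moving one endpoint through a distance $n/1024$ has mean at most $\sqrt n/8$. Hence $E\zeta_l\ge\sqrt n/2$ for large $n$.

The sum $\sum_l\zeta_l$ is a lower bound for $Q$ on $\Theta$, and its standard deviation is at most $2\sqrt{Tn}$. Taking the minimum over the intervals $\Theta$, we get

$$E\inf_\tau Q(\tau)\ge\frac{T-m-2}{2m}\sqrt n-2048m\sqrt{Tn}.\tag{14}$$

For large $T$, (13) and (14) give the first assertion. The second follows from (13) and $0\le\inf_\tau Q(\tau)\le Q(0)$. ∎

From now on $T$ is fixed as in Lemma 5. Put
$$\theta=n^{1/20},\qquad\Delta=\theta\sqrt n.$$

**Lemma 6.** *Let $f\in F$ and $G(X(0))=n$, with $n$ large. There is an event $\Omega$, with $\Pr(\Omega^c)=O(n^{-p})$ for every $p$, on which $\Xi=O(\Delta)$ and*

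$$G(X(Tn))\le n+\max\{-\Delta,\ \Xi+\sqrt n\}.\tag{15}$$

**Proof.** Let $\chi_i(t)$ be the indicator that station $i$ serves $e_i$ just before time $t$. Let $\Omega$ be the event that

$$\Big|\int_J\chi\,dN-\nu\int_J\chi\,dt\Big|\le\theta\Big(1+\int_J\chi\,dt\Big)^{1/2}\tag{16}$$

for every interval $J\subset(0,Tn]$, every clock $N$ with its rate $\nu$, and every $\chi\in\{1,\chi_0,\dots,\chi_{m-1}\}$.

Since $\chi$ is predictable, $\int\chi\,dN$ is a Poisson process of rate $\nu$ run on the time scale $\int\chi\,dt$. Bernstein's inequality, and a union bound over intervals with integer endpoints on that scale, give $\Pr(\Omega^c)=O(n^2e^{-\delta\theta})$ for some $\delta>0$.

We work on $\Omega$. The bound $\Xi=O(\Delta)$ is immediate from (12) and (16). In proving (15) we may assume that

$$G(X(Tn))\ge n-\Delta.\tag{17}$$

*Step 1: a chain of busy periods.* Put $t_0=Tn$, choose $i_0$ with $H_{i_0}(t_0)=G(X(t_0))$, and let $i_k=i_0-k$. With $\sup\emptyset=0$, define successively
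$$s_k=\sup\{t\le t_k:\text{station }i_k\text{ is empty at }t\},\qquad t_{k+1}=\sup\{t\le s_k:r_{i_k-1}(t)=0\}.$$
Stop at the first index $\kappa$ with $t_{\kappa+1}=0$. We shall see that $\kappa$ is finite.

Write
$$I_k=(s_k,t_k],\qquad\gamma_k=s_k-t_{k+1},\qquad w_k=\int_{I_k}\chi_{i_k}\,dt,\qquad v_k=H_{i_k}(s_k).$$
Also put $z_0=G(X(Tn))$, put $z_k=e_{i_k}(t_k)$ for $1\le k\le\kappa$, and put $z_{\kappa+1}=n$.

Fix $k$ and let $i=i_k$. Station $i$ is busy throughout $I_k$, so the number of services of $b_{i-1}$ completed in $I_k$ is

$$B_{i-1}(I_k)-\int_{I_k}\chi_i\,dB_{i-1}.\tag{18}$$

The quantity $H_i$ increases only through arrivals on routes $i-1$ and $i$. It decreases with each service of $b_{i-1}$ or $e_i$. Since $z_k\le H_i(t_k)$, (16) gives
$$z_k\le v_k+Z_i(I_k)+2w_k-6w_k+2\theta\sqrt{1+w_k}.$$
Using $2\theta\sqrt{1+w_k}\le1+w_k+\theta^2$, we obtain

$$z_k\le v_k+Z_{i_k}(I_k)-3w_k+O(\theta^2).\tag{19}$$

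We next show that

$$v_k\le z_{k+1}-\gamma_k/2+O(\theta^2).\tag{20}$$

If $s_k=0$, then $k=\kappa$, $\gamma_k=0$ and $v_k\le n$, so (20) holds. If $s_k>0$, station $i$ holds at most one job at time $s_k$, and so
$$v_k\le1+(e_{i-1}+r_{i-1})(s_k).$$
When $\gamma_k>0$ we have $i-1=0$, and the relay is busy on $J=(t_{k+1},s_k]$. Over $J$ the sum $e_0+r$ then increases by at most
$$A_0(J)-D(J)\le-\gamma_k/2+O(\theta^2).$$
Finally, $(e_{i-1}+r_{i-1})(t_{k+1})$ is at most $z_{k+1}+1$ if $t_{k+1}>0$, and at most $n$ if $t_{k+1}=0$. This proves (20).

*Step 2: the busy periods have almost equal lengths.* The number (18) is at most $v_k+A_{i-1}(I_k)$. By (16),

$$|I_k|\le v_k+2w_k+O(\Delta).\tag{21}$$

For $1\le k<\kappa$ we have $s_k>0$, so $z_k\le1+A_i(I_k)$. Hence

$$|I_k|\ge z_k-O(\Delta)\qquad(1\le k<\kappa).\tag{22}$$

By (16), $Z_{i_k}(I_k)=O(\Delta)$. Thus (17), (19) and (20) give $z_k\ge n-O(\Delta)$ for $k\le\min(\kappa,2T+1)$. If $\kappa$ exceeded $2T+1$, then (22) would give $2T+1$ disjoint subintervals of $(0,Tn]$, each longer than $n/2$. Therefore $\kappa\le2T+1$.

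The inequalities (19) and (20) now form a chain of bounded length from $z_0\ge n-\Delta$ to $z_{\kappa+1}=n$. It follows that all $z_k$ and $v_k$ equal $n+O(\Delta)$, and that all $w_k$ and $\gamma_k$ are $O(\Delta)$. By (21) and (22),

$$|I_k|=n+O(\Delta)\quad(1\le k<\kappa),\qquad|I_0|,\,|I_\kappa|\le n+O(\Delta).\tag{23}$$

*Step 3: the loss at the relay.* Let $1\le k<\kappa$ and $i_k=1$. Class $b_0$ holds at most one job at time $s_k$, and it is fed only by the relay. So the number (18) is at most $1+D(I_k)$. By (16), the same number is at least $B_0(I_k)-3w_k-O(\theta^2)$. As $w_k\ge0$, we obtain
$$3w_k\ge M(I_k)^+-O(\theta^2).$$
Adding (19) and (20) over all $k$ now gives

$$G(X(Tn))-n\le\sum_{k=0}^\kappa Z_{i_k}(I_k)-\sum_{1\le k<\kappa,\ i_k=1}M(I_k)^++O(\theta^2).\tag{24}$$

*Step 4: passage to a regular grid.* Choose $\tau\in[0,mn)$ and $l_0\equiv i_0\pmod m$ with $s_0=\tau+l_0n$. The intervals $I_k$ fill $(0,Tn]$ apart from gaps of lengths $\gamma_k=O(\Delta)$. By (23), each $I_k$ therefore differs from $J_{l_0-k}(\tau)$ by at most two intervals of length $O(\Delta)$. The remaining $J_l(\tau)$ have total length $O(\Delta)$.

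For $l\in\mathcal L$, the interval $J_l(\tau)$ has length $n$ and lies in $[n,(T-1)n]$. Since $I_0$ ends at $Tn$ and $I_\kappa$ starts at time $O(\Delta)$, we must have $l=l_0-k$ for some $1\le k<\kappa$. For this $k$ we have $i_k=1$.

By (16), changing an interval by length $O(\Delta)$ changes $Z_i$ and $M$ by $O(\theta\sqrt\Delta)=O(n^{13/40})$. Hence the right side of (24) is at most
$$U(\tau)-Q(\tau)+O(n^{13/40}).$$
For large $n$ this is at most $\Xi+\sqrt n$. ∎

**Theorem 3.** *For every $m\ge2$, the total content of the ring with switchable inputs is tame.*

**Proof.** Let $\xi=\max\{-\Delta,\Xi+\sqrt n\}$. Then $\xi\le\Xi+\sqrt n+\Xi^2/\Delta$. By Lemma 5, $E\xi\le-\sqrt n$ for large $n$, and $E\xi^2=O(n)$.

On $\Omega$ we have $\xi=O(\Delta)$, so Lemma 6 gives
$$G(X(Tn))^p\le n^p+pn^{p-1}\xi+O(n^{p-2}\Delta^2).$$
The last term is $O(n^{p-9/10})$. Outside $\Omega$, we bound $G(X(Tn))$ by $n$ plus the number of points of the arrival clocks. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $o(1)$ to the expectations of both $G(X(Tn))^p$ and $n^{p-1}\xi$. Thus, uniformly in $f$ and in the initial state,
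$$E_fG(X(Tn))^p\le n^p-pn^{p-1/2}+o(n^{p-1/2}).$$
This gives (7), and Lemma 3 completes the proof. ∎

## 5. Networks with more than two stations

We first write down the fluid wave. For route $i$, call $t-i$, taken modulo $m$, the *local time*.

**Lemma 7.** *Suppose that each route of the ring receives fluid at rate $1$ during local time $[0,2]$, and none at other times. Then the ring has a non-idling fluid evolution of period $m$ in which it is never empty. In this evolution, fluid leaves each route at rate $2$ during local time $[1,2]$, and not at other times.*

**Proof.** We use the local time of route $i$. During $[0,1]$, station $i$ gives all its capacity to $b_{i-1}$, and $e_i$ grows from $0$ to $1$. During $[1,2]$ it serves $e_i$, at rate $6$ until that class is empty and at rate $1$ afterwards. During $[2,m]$ it is empty.

For $0\le s\le1$, the output of $e_i$ up to time $1+s$ is $\min(6s,1+s)$. This is at least $2s$, with equality at $s=1$. Hence class $b_i$, and the relay if $i=0$, can work at rate $2$ throughout $[1,2]$, and they are empty outside this interval. The interval is $[0,1]$ in the local time of route $i+1$, as the schedule of station $i+1$ requires. At every time some $e_i$ is positive. ∎

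**Theorem 4.** *There is a Markovian network with three stations and five classes which is uniformly stable, and so satisfies (2), although its fluid model is not stable.*

**Proof.** Take the ring with $m=2$ and both inputs permanently on. Its load is $2/3$. It is uniformly stable by Theorem 3. By Lemma 7, its fluid model has a solution $q$ that never vanishes. The rescaled functions $q(st)/s$ are also solutions, so the fluid model is not stable. ∎

To obtain a whole interval of arrival rates we need a monotonicity property, cf. [4].

**Lemma 8.** *If $q$ is a fluid solution for the arrival vector $\alpha$, and $\alpha'\ge\alpha$, then there is a fluid solution $q'\ge q$ for $\alpha'$.*

**Proof.** Let extra fluid, initially absent, arrive at rates $\alpha'-\alpha$. Divide time into slots of length $h$. In each slot, a station uses the capacity left idle by $q$ on the extra fluid that it held at the start of the slot, until either is exhausted.

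The extra contents are nonnegative, and they and their cumulative allocations are Lipschitz uniformly in $h$. A station does not idle in any slot that it starts with more than $h\max_k\mu_k$ extra fluid. By the Arzelà–Ascoli theorem we may pass to a limit as $h\to0$. In the limit, no station idles while it holds extra fluid. Adding the limit to $q$ gives $q'$. ∎

For $m\ge3$ and a scalar $\alpha>0$, we define a network $\mathcal N_m(\alpha)$ with $m^2+1$ stations. It consists of the ring, a *feeder* station for each route $i$, and *gate* stations $(i,l)$ for $1\le l\le m-2$. Jobs of route $i$ arrive at rate $\alpha$ and proceed as follows.

1. They visit the gates $(i,1),\dots,(i,m-2)$ in this order, and are served at rate $4$ in the *through class* of each.
2. They are served at rate $1$ at feeder $i$.
3. They follow route $i$ of the ring.
4. They choose $l$ uniformly from $\{1,\dots,m-2\}$, are served at rate $2/(m-2)$ in the *exit class* of gate $(i-l,l)$, and leave.

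The feeders have load $\alpha$, the gates $3\alpha/4$, the ring stations $2\alpha/3$ and the relay $\alpha/2$. So the load of the network is $\alpha$.

The feeders keep the input rates of the ring at or below $1$, whatever $\alpha$ may be. The gates allow the wave to collect its own supply when $\alpha$ is small.

**Theorem 5.** *Let $m\ge3$.*

(a) *The network $\mathcal N_m(\alpha)$ is uniformly stable for every $\alpha<1$, so all conclusions of Theorem 1 hold. For $\alpha\ge1$, condition (2) fails.*

(b) *The fluid model of $\mathcal N_m(\alpha)$ is not stable for any $\alpha\ge2/m$.*

**Proof.** (a) Let $\alpha<1$. On functions of the ring contents, the generator of $\mathcal N_m(\alpha)$ acts as a generator of the ring with switchable inputs, input $i$ being on when feeder $i$ is nonempty. By Theorem 3, each $y_i$ is therefore tame in $\mathcal N_m(\alpha)$.

Fix $i$. Let $x_l$ and $x'_l$ be the contents of the through class and the exit class of gate $(i,l)$. This exit class is fed by route $i+l$. Put
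$$Y_l=\tfrac14\sum_{h<l}x_h+\tfrac12y_{i+l},\qquad W_l=Y_l+\tfrac14x_l+\tfrac{m-2}2x'_l.$$
The contributions to $L_aW_l$ are:

- $\alpha/4$ from external arrivals;
- at most $1/2$ from feeder $i+l$;
- $2\big(-\tfrac12+\tfrac1{m-2}\cdot\tfrac{m-2}2\big)=0$ from service of $b_{i+l}$;
- $-1$ from gate $(i,l)$ if it is nonempty, whichever class it serves.

No other transition changes $W_l$. Hence $L_aW_l\le-1/4$ whenever $W_l>Y_l$. By Lemma 2 and induction on $l$, the contents of all gates are tame.

Next let $Y=\sum_lx_l$, and let $W$ be $Y$ plus the content of feeder $i$. Then $L_aW=\alpha-1$ when $W>Y$. By Lemma 2, $W$ is tame. We conclude that $|x|$ is tame.

If $\alpha\ge1$, the same $W$ satisfies $L_aW\ge0$, strictly at $x=0$. So (2) fails by Lemma 1.

(b) By Lemma 8 it suffices to find a never vanishing solution for $\alpha=2/m$. Let the ring evolve as in Lemma 7. We must show that the gates and feeders can supply the input assumed there. We use the local time of route $i$.

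Route $i+l$ leaves the ring during $[l+1,l+2]$. In this interval the exit class of gate $(i,l)$ receives fluid at rate $2/(m-2)$, which is exactly its service rate. Let the gate give all its capacity to that class, so that it is closed to through fluid. At all other times let it serve the through class. The gates $(i,1),\dots,(i,m-2)$ are thus closed one after another during $[2,m]$.

When gate $(i,l)$ reopens, it holds the amount $\alpha l$ that has arrived since time $2$. This follows by induction on $l$. Indeed, a reopened gate empties in time $\alpha l/(4-\alpha)<1$, and it then passes on the arrivals at rate $\alpha$. No fluid reaches the feeder during $[2,m]$.

The last gate reopens at local time $0$. For $0\le s\le2$, the feeder receives during $[0,s]$ the amount
$$\min\{4s,\ \alpha(m-2+s)\}=\min\{4s,\ 2-\alpha(2-s)\}.$$
This is at least $s$, with equality at $s=2$. So the feeder works at rate $1$ exactly during $[0,2]$ and is empty otherwise, which is the input required by Lemma 7. We have obtained a periodic fluid solution that never vanishes. ∎

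**Remark.** The inequality (4) holds for every action. The bounds on return times in Theorems 2, 4 and 5 therefore extend to randomized and history-dependent non-idling policies. The fluid solutions found in Theorem 4, and in Theorem 5 for $\alpha=2/m$, are periodic. They do not conflict with converse theorems, such as that of [11], which start from a growing solution.

Theorem 5 holds on an interval of arrival rates, but its construction uses exact relations between the service rates. We do not claim that it survives a perturbation of these rates. The implication (e)⇒(a) of Theorem 2 uses the Poisson and exponential assumptions, so we have not answered the two-station question of [11] for general distributions. Whether (2) implies tightness in every Markovian network with three or more stations also remains open.
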